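\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\starM}{\star_{M}}
\newcommand{\pt}{\mathrm{pt}}
\DeclareMathOperator{\PSD}{PSD}
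\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sxdeg}{sxdeg}

\title[Nonorthogonal Transforms and Semidefinite Programming]{Tensor-Tensor Products, Nonorthogonal Transforms, and Universality in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Positive semidefiniteness under the $\starM$-product is defined for every invertible matrix $M$. When $M$ is orthogonal it can be checked slice by slice, and a semidefinite program in a single tube is a linear program. We ask what happens for other $M$. We classify the transforms for which the condition still decouples, and we show that for other transforms a single tube can be as expressive as a full matrix variable. For $m\ge2$, the $m\times m$ semidefinite cone is a hyperplane section of the cone of $\starM$-semidefinite tubes of length $\binom{m+1}{2}+1$, with $M$ arbitrarily close to the identity, and no shorter length is possible. Every strictly feasible semidefinite program can also be expressed using a small random perturbation of an orthogonal matrix, or a Kronecker power of any invertible matrix whose rows are not orthogonal. We give applications to diagonal Lyapunov functions and to the complexity of testing semidefiniteness.
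\end{abstract}

\maketitle

\section{Introduction}

The $\starM$-product regards a third order tensor as a matrix of tubes and multiplies tubes entrywise after a change of basis $M$ \cite{KKA15}. It extends the $t$-product \cite{KM11}, for which $M$ is the Fourier matrix. Any invertible $M$ is allowed, and all choices of a real $M$ give isomorphic algebras. The choice matters once the Euclidean inner product enters. For example, the Eckart--Young theorem for the $\starM$-SVD \cite{KHAN21} holds for a real $M$ exactly when its rows are orthogonal \cite{Mor25,HK26}.

Dunbar and Newman \cite{DN25} recently brought semidefinite programming into this framework. They call a symmetric $n\times n\times n_3$ tensor $\cA$ \emph{$\starM$-positive semidefinite} if $\langle\cX,\cA\starM\cX\rangle\ge0$ for all $\cX$. Equivalently, the flow $\dot\cX=-\cA\starM\cX$ never increases the Frobenius norm. An $M$-SDP optimizes a linear function over an affine slice of the cone $\PSD_M^n$ of such tensors. The cone is defined for every invertible $M$, and nonorthogonal matrices occur naturally as symmetry-adapted bases \cite[Example 4.2]{DN25}. However, the structure theory in \cite{DN25} assumes that $M$ is orthogonal. The cone is then a product of $n_3$ copies of the $n\times n$ semidefinite cone. In particular, an $M$-SDP with $n=1$ is a linear program, no matter how long the tube is. This leads to our question.
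\begin{center}
\emph{Which optimization problems can an $M$-SDP express when $M$ is not orthogonal?}
\end{center}

\subsection{Our Contributions}

Since the algebra does not change, one might expect the answer to stay the same. We show that all of semidefinite programming appears, already for $n=1$ and for $M$ arbitrarily close to an orthogonal matrix. Our main results are the following.

\begin{itemize}
\item We determine when the semidefinite condition can be block diagonalized (Theorem \ref{thm:blocks}). The cone $\PSD_M^n$ can be modeled with an orthogonal transform and $n\times n$ slices if and only if each row of $M$ is orthogonal to all but at most one of the other rows (Theorem \ref{thm:matching}).

\item For $m\ge2$, the shortest tube that can represent the cone $\bbS^m_+$ of $m\times m$ semidefinite matrices has length exactly $\binom{m+1}{2}+1$, one more than the dimension of that cone (Theorem \ref{thm:main}).

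\item With $n\times n$ slices, the largest semidefinite cone that can be represented has order $\Theta(n\sqrt{n_3})$, compared to $n$ for orthogonal $M$ (Theorem \ref{thm:capacity}). Modeling $\PSD_M^n$ with an orthogonal transform can require slices of order $nn_3/2$ (Theorem \ref{thm:half}).

\item Universality is not confined to specially designed transforms. If $M$ is \emph{any} invertible matrix with two nonorthogonal rows, its Kronecker power with $O(\log m)$ factors expresses every strictly feasible SDP of order $m$ (Theorem \ref{thm:kron}). The same holds for a small random perturbation of any orthogonal matrix of order at least a constant times $m^2$ (Theorem \ref{thm:random}).
\end{itemize}

\subsection{Related Work}

Semidefinite tensors were studied for the $t$-product in \cite{ZHW21} and for orthogonal $M$ in \cite{DN25}. We know of no earlier study of $\PSD_M^n$ for real nonorthogonal $M$.

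The matrix inequality that describes this cone is classical. It is the Pick condition of interpolation theory \cite{AM02}, considered for general kernels in \cite{CLW92,Pau01}, and for $n=1$ it is the diagonal Lyapunov inequality \cite{BBP78}. We use two known features of such inequalities. Their solution sets are closed under inversion \cite{CL97}. They also split in two in the presence of a signature symmetry, as in reciprocal systems \cite{Wil72} and Stieltjes interpolation \cite{KN77}. To our knowledge, the converse of this splitting and the universality results are new in those settings too.

Our lower bounds on slice size use Averkov's criterion \cite{Ave19}, which extends work of Fawzi \cite{Faw19}. For Kronecker products we borrow from Hamiltonian complexity the idea of encoding one system in the ground space of another \cite{CM16,CMP18}.

\subsection{Organization} Section \ref{sec:notation} collects notation and the tools we use to compare cones. Section \ref{sec:properties} develops the structure of $\PSD_M^n$ for invertible $M$. Section \ref{sec:exact} contains the exact representations, and Section \ref{sec:typical} treats Kronecker and random transforms. Applications appear in Section \ref{sec:applications}.

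\section{Notation and Background}\label{sec:notation}

All tensors and matrices are real. We write $[m]=\{1,\dots,m\}$, $\one$ for the all ones vector, $e_k$ for the standard basis vectors, and $\sym T=\frac12(T+T^\top)$. The space of symmetric $m\times m$ matrices is $\bbS^m$. For a linear space $\cL$ of symmetric matrices, $\cL_+$ is its cone of positive semidefinite (PSD) elements. We view $\bbS^m\otimes\bbS^n$ as the space of symmetric $m\times m$ block matrices whose $n\times n$ blocks are all symmetric.

\subsection{Semidefinite Tensors}

Fix $M\in\GL_{n_3}(\R)$. Applying $M$ to every tube of $\cA$ gives the tensor $\widehat\cA=\cA\times_3M$, whose frontal slices we denote by $\widehat A_1,\dots,\widehat A_{n_3}$. The product $\cA\starM\cB$ is the tensor with transformed slices $\widehat A_k\widehat B_k$. A tensor is \emph{symmetric} if its frontal slices are symmetric, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

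\begin{defn}[$\starM$-PSD tensor {\cite[Definition 3.1]{DN25}}]\label{def:psd}
A symmetric tensor $\cA\in\R^{n\times n\times n_3}$ belongs to $\PSD_M^n$ if $\langle\cX,\cA\starM\cX\rangle\ge0$ for all $\cX\in\R^{n\times1\times n_3}$.
\end{defn}

We identify tubes with vectors. Multiplication by a tube $\ba$ has the matrix $T_\ba=M^{-1}\diag(M\ba)M$, so
\begin{equation}\label{eq:tube}
\ba\in\PSD_M^1\iff\sym T_\ba\succeq0 .
\end{equation}
For any invertible $M$, we call the optimization of a linear function over $\PSD_M^n$ subject to linear equations an \emph{$M$-SDP}.

\subsection{Comparing Cones}

We measure the expressive power of a cone in an exact sense and in a slightly weaker one.

\begin{defn}[Section, cover]
A cone $\cC'$ is a \emph{section} of a cone $\cC$ if there is an injective linear map $\Phi$ such that $x\in\cC'$ if and only if $\Phi(x)\in\cC$. The cone $\cC$ \emph{covers} $\bbS^m_+$ if there is a linear map $\pi$ with
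\[
\operatorname{int}\bbS^m_+\subseteq\pi(\cC)\subseteq\bbS^m_+ .
\]
\end{defn}

Suppose that $\cC$ covers $\bbS^m_+$. The substitution $X=\pi(x)$ turns any SDP of order $m$ with a positive definite feasible point into a program over $\cC$. The optimal value is unchanged, because positive definite points are dense in the feasible set. Moreover, the adjoint of $\pi$ makes $\bbS^m_+$ a section of the dual cone $\cC^*$. A polyhedral cone cannot cover $\bbS^2_+$, since its linear images are polyhedral.

The \emph{semidefinite extension degree} $\sxdeg(\cC)$ is the least $s$ such that $\cC$ is an affine image of an affine slice of a finite product of copies of $\bbS^s_+$ \cite{Ave19}. By \cite[Proposition 3.3]{DN25}, it is the least slice size with which an orthogonal transform can model $\cC$, allowing any number of slices and auxiliary variables. It does not increase on passing to a section. We use the equality $\sxdeg(\bbS^m_+)=m$ from \cite{Ave19} and the following criterion.

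\begin{theorem}[Averkov \cite{Ave19}; see also {\cite[Theorem 2.13]{Sch21}}]\label{thm:averkov}
Let $\cC$ be a closed convex semialgebraic cone and $\cS\subseteq\cC$ an infinite set. Suppose that for each $s$-element subset $\cS'\subset\cS$, some linear functional is nonnegative on $\cC$, zero on $\cS'$, and positive on $\cS\setminus\cS'$. Then $\sxdeg(\cC)\ge s+1$.
\end{theorem}

Covers will come from the following form of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
Let $\cL$ be a linear space of symmetric matrices, and let the columns of $V$ be a basis of the kernel of some $H\in\cL_+$. Then every positive definite element of $V^\top\cL V$ equals $V^\top AV$ for a positive definite $A\in\cL$.
\end{lemma}

\begin{proof}
Let $A_0\in\cL$ with $V^\top A_0V\succ0$, and put $A=A_0+\gamma H$. Then $V^\top AV=V^\top A_0V$. Since $H$ is positive definite on a complement of its kernel, the Schur complement of this block of $A$ is positive definite for large $\gamma$.
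\end{proof}

\section{Properties of $\starM$-Semidefinite Tensors for Invertible $M$}\label{sec:properties}

In this section, we describe $\PSD_M^n$ by one matrix inequality and determine how far that inequality decouples. The answers depend on the Gram matrix $G=MM^\top$ of the rows of $M$. Let $\Gamma(M)$ be the graph on $[n_3]$ in which distinct $k$ and $l$ are adjacent when $G_{kl}\ne0$.

\subsection{Semidefiniteness in the Transform Domain}

Put $g_k=Ge_k$ and $P_k=g_ke_k^\top+e_kg_k^\top$. The \emph{Pick matrix} of a symmetric tensor $\cA$ is
\[
P(\widehat\cA)=\sum_{k=1}^{n_3}P_k\otimes\widehat A_k=\Big[G_{kl}\big(\widehat A_k+\widehat A_l\big)\Big]_{k,l\in[n_3]} .
\]

\begin{proposition}[Pick matrix]\label{prop:pick}
A symmetric tensor $\cA$ lies in $\PSD_M^n$ if and only if $P(\widehat\cA)\succeq0$. This implies that every $\widehat A_k$ is PSD. The reverse implication holds for all $\cA$ if and only if the rows of $M$ are pairwise orthogonal.
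\end{proposition}

\begin{proof}
Stack the transformed slices of $\cX$ into a vector $\hat x$, and let $D$ be block diagonal with blocks $\widehat A_k$. Since $M^{-\top}M^{-1}=G^{-1}$, the substitution $\hat x=(G\otimes I)z$ gives
\[
\langle\cX,\cA\starM\cX\rangle=\hat x^\top(G^{-1}\otimes I)D\hat x=z^\top D(G\otimes I)z=\tfrac12z^\top P(\widehat\cA)z .
\]
The diagonal blocks of $P(\widehat\cA)$ are $2G_{kk}\widehat A_k$, and the other blocks vanish if $G$ is diagonal. If $G_{kl}\ne0$ with $k\ne l$, take $\widehat A_k=I$ and all other slices zero. The Pick matrix then has a zero diagonal block in a nonzero block row, so it is not PSD.
\end{proof}

Thus the tensors $\cB\starM\cB^\top$, which are those with PSD transformed slices, in general form a larger cone than $\PSD_M^n$. That larger cone is what Definition \ref{def:psd} would give if the inner product were taken in the transform domain.

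We record three consequences of Proposition \ref{prop:pick}, all for the cone written in transformed coordinates. It is unchanged if the rows of $M$ are rescaled. It is unchanged if $M$ is replaced by $MQ$ with $Q$ orthogonal. Finally, it is the product of the cones belonging to the connected components of $\Gamma(M)$.

For $n=1$ we write $d=M\ba$ and $D=\diag(d)$. The cone becomes
\begin{equation}\label{eq:K}
\cK=\{d\in\R^{n_3}\mid P(d)=GD+DG\succeq0\}.
\end{equation}
It contains $\one$ in its interior.

\subsection{Block Diagonalization}

A \emph{block diagonalization with $b$ blocks} is a decomposition of $\R^{nn_3}$ into a direct sum of $b$ nonzero subspaces that are pairwise orthogonal with respect to every Pick matrix $P(\widehat\cA)$. The components of $\Gamma(M)$ provide one. There is exactly one further source of blocks.

\begin{defn}[Pseudo-orthogonal type]
The matrix $M$ is of \emph{pseudo-orthogonal type} if, after rescaling its rows, $G\Sigma G=\Sigma$ for a diagonal matrix $\Sigma$ with diagonal entries $\pm1$.
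\end{defn}

This includes all pseudo-orthogonal matrices, which are those with $M\Sigma M^\top=\Sigma$.

\begin{theorem}\label{thm:blocks}
Suppose that $\Gamma(M)$ is connected and $n_3\ge2$. For any $n$, a block diagonalization has at most two blocks. One with two blocks exists if and only if $M$ is of pseudo-orthogonal type.
\end{theorem}

\begin{proof} We first construct the two blocks and then prove the remaining claims.
\begin{itemize}
\item[$(\Longleftarrow)$:] Suppose $G\Sigma G=\Sigma$. Then $(\Sigma G)^2=I$, so $\R^{n_3}=E_+\oplus E_-$, where $E_\pm=\{v\mid Gv=\pm\Sigma v\}$. Both summands are nonzero because $G$ is not diagonal. For signs $\sigma,\sigma'\in\{\pm1\}$, $v\in E_\sigma$, and $w\in E_{\sigma'}$,
\begin{equation}\label{eq:split}
v^\top P(d)w=(Gv)^\top Dw+v^\top D(Gw)=(\sigma+\sigma')\,v^\top\Sigma Dw .
\end{equation}
Hence $E_+\otimes\R^n$ and $E_-\otimes\R^n$ form a block diagonalization.

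\item[$(\Longrightarrow)$:] Given $b\ge2$ blocks, let $R$ act as multiplication by $i$ on the $i$th subspace. Then $P(\widehat\cA)R$ is symmetric for every $\cA$. Taking all transformed slices equal gives $(G\otimes A)R=R^\top(G\otimes A)$ for $A\in\bbS^n$. Comparison with the case $A=I$ shows that $R$ commutes with $I\otimes A$. Symmetric matrices generate the full matrix algebra, so $R=R_0\otimes I_n$, and $P_kR_0=R_0^\top P_k$ for all $k$.

Since $k$ has a neighbor, $e_k$ and $g_k$ are independent and span the range of $P_k$. This plane is preserved by $R_0^\top$, so $R_0^\top e_k=\alpha_ke_k+\lambda_kg_k$. In other words, $R_0=\diag(\alpha)+\Lambda G$ with $\Lambda$ diagonal.

By connectivity, a diagonal matrix $\Delta$ with $G\Delta$ symmetric is scalar. Both $GR_0$ and $G\Lambda G$ are symmetric, so $\diag(\alpha)$ is scalar. Therefore $F=\Lambda G$ has $b$ distinct eigenvalues, and
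\[
P(d)F=GD\Lambda G+D\,G\Lambda G
\]
is symmetric for every $d$. The first term is symmetric, so $G\Lambda G$ commutes with every $D$ and is diagonal. Then $F^2=\Lambda\, G\Lambda G$ is diagonal, and $GF^2=F^\top GF$ is symmetric, PSD, and nonzero. Thus $F^2=\gamma I$ with $\gamma>0$. It follows that $b=2$ and $G\Lambda G=\gamma\Lambda^{-1}$. Multiplying row $k$ of $M$ by $\gamma^{-1/4}|\lambda_k|^{1/2}$ turns this into $G\Sigma G=\Sigma$, where $\Sigma$ is the sign of $\Lambda$.\qedhere
\end{itemize}
\end{proof}

\begin{example}[Two nonorthogonal rows]\label{ex:two}
Every positive definite $2\times2$ Gram matrix can be rescaled to have diagonal entries $\cosh2\theta$ and off-diagonal entries $\sinh2\theta$. Then $G\Sigma G=\Sigma$ for $\Sigma=\diag(1,-1)$. With $\tau=\tanh\theta$, the spaces $E_+$ and $E_-$ are spanned by $(1,-\tau)$ and $(-\tau,1)$. By \eqref{eq:split}, the cone is given by
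\[
\widehat A_1-\tau^2\widehat A_2\succeq0,\qquad\widehat A_2-\tau^2\widehat A_1\succeq0 .
\]
For instance, the symmetry-adapted matrix for $S_3$ in \cite[Example 4.2]{DN25} has rows $(1,1,1)$, $(1,-1,0)$, and $(1,0,-1)$. Its cone is given by $\widehat A_1\succeq0$ and $(7-4\sqrt3)\widehat A_2\preceq\widehat A_3\preceq(7+4\sqrt3)\widehat A_2$.
\end{example}

\subsection{Geometry of the Cone of Tubes}

The cone $\cK$ in \eqref{eq:K} has a nonlinear symmetry, which restricts its boundary.

\begin{lemma}\label{lem:geometry}
Suppose that $\Gamma(M)$ is connected and $n_3\ge2$.
\begin{enumerate}
\item Every nonzero $d\in\cK$ has positive entries. The entrywise inversion $d\mapsto1/d$ preserves both $\cK\setminus\{0\}$ and $\partial\cK\setminus\{0\}$.
\item Every polynomial that vanishes on $\partial\cK$ is divisible by $\det P(d)$.
\item If $n_3\ge3$, then $\cK$ is not polyhedral.
\end{enumerate}
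\end{lemma}

\begin{proof}
(1) The entries of $d\in\cK$ are nonnegative. If $d_k=0$, then row $k$ of $P(d)$ vanishes, so $d_l=0$ for all neighbors $l$ of $k$. Connectivity gives $d=0$. Inversion is a homeomorphism of the open orthant, and $P(1/d)=D^{-1}P(d)D^{-1}$.

(2) The Zariski closure of the boundary of a full-dimensional convex semialgebraic set has pure codimension one \cite[Section 2]{Sin15}. Hence the polynomials vanishing on $\partial\cK$ are the multiples of a single polynomial $h$. It divides $\det P$, so it is homogeneous and $h(\one)\ne0$.

Let $\delta_k$ be the degree of $h$ in $d_k$. By (1), neither $e_k$ nor $-e_k$ lies in $\cK$. The line $\one+\R e_k$ therefore meets $\partial\cK$ twice, and $\delta_k\ge2$. The polynomial $h^*(d)=h(1/d)\prod_kd_k^{\delta_k}$ also vanishes on $\partial\cK$, and its degree in each $d_k$ is at most $\delta_k$. So $h^*$ is a nonzero constant multiple of $h$. Comparing total degrees gives
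\[
2\deg h=\sum_k\delta_k\ge2n_3 .
\]
Since $\det P$ has degree $n_3$, it is a constant multiple of $h$.

(3) Suppose $\cK$ is polyhedral. The linear form of each facet divides $\det P$, so there are at most $n_3$ facets. Consider a facet with equation $a^\top d=0$. Inversion maps it into finitely many hyperplanes, so it maps a relatively open part of it into one hyperplane $c^\top d=0$. Let $S$ be the support of $c$. Then $a^\top d$ divides
\[
\sum_{k\in S}c_k\prod_{l\in S\setminus\{k\}}d_l .
\]
In particular $|S|\ge2$. This polynomial is irreducible, because it has degree one in each of its variables, with coprime coefficients. Hence $|S|=2$, and the facet has an equation $d_k=\mu d_l$. Here $\mu\ne1$, since $\one$ is interior. By inversion, $d_l=\mu d_k$ defines a second facet.

The pairs $\{k,l\}$ obtained in this way form a connected graph on $[n_3]$. Otherwise, the indicator vector of a component would satisfy all facet inequalities, contradicting (1). There are thus at least $2(n_3-1)$ facets, which forces $n_3\le2$.
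\end{proof}

\subsection{Reduction to an Orthogonal Transform}

We can now say exactly when nonorthogonality adds nothing, even if auxiliary variables and extra slices are allowed.

\begin{theorem}\label{thm:matching}
Fix $M\in\GL_{n_3}(\R)$ and $n\ge1$. The following are equivalent.
\begin{enumerate}
\item Each row of $M$ is orthogonal to all but at most one of the other rows.
\item There is $N\in\GL_{n_3}(\R)$ such that a symmetric $\cA$ lies in $\PSD_M^n$ if and only if every frontal slice of $\cA\times_3N$ is PSD.
\item $\sxdeg(\PSD_M^n)\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (1) says that every component of $\Gamma(M)$ has at most two vertices. It implies (2) by Example \ref{ex:two}, and (2) implies (3).

Suppose (1) fails. By passing to a section, we may assume that $\Gamma(M)$ is connected and $n_3\ge3$. By Lemma \ref{lem:geometry}, $\cK$ is pointed and not polyhedral. By Straszewicz's theorem \cite[Theorem 18.6]{Roc70}, it has infinitely many exposed rays. Choose generators $d^{(1)},d^{(2)},\dots$ of distinct exposed rays and functionals $\phi_1,\phi_2,\ldots\in\cK^*$ that expose them.

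Put $y_j=(1,j,\dots,j^{n-1})^\top$, and let $\cA^{(j)}$ have transformed slices $d^{(j)}_ky_jy_j^\top$. Its Pick matrix is $P(d^{(j)})\otimes y_jy_j^\top\succeq0$. For an $n$-element set $S$ of indices, let $(z_i)_{i\in S}$ be the basis dual to $(y_i)_{i\in S}$, and define
\[
f_S(\cA)=\sum_{i\in S}\phi_i\big(z_i^\top\widehat A_1z_i,\dots,z_i^\top\widehat A_{n_3}z_i\big).
\]
For $\cA\in\PSD_M^n$ the argument of $\phi_i$ lies in $\cK$, since its Pick matrix is $(I\otimes z_i)^\top P(\widehat\cA)(I\otimes z_i)$. Hence $f_S\ge0$ on $\PSD_M^n$. Moreover,
\[
f_S(\cA^{(j)})=\sum_{i\in S}\phi_i(d^{(j)})\,(z_i^\top y_j)^2
\]
is zero for $j\in S$ and positive for $j\notin S$. Theorem \ref{thm:averkov} gives $\sxdeg(\PSD_M^n)\ge n+1$.
\end{proof}

\section{Universality of Pseudo-Orthogonal Transforms}\label{sec:exact}

For a transform of pseudo-orthogonal type, semidefiniteness is a pair of matrix inequalities. In this section, we arrange for the first to be any prescribed inequality, and we make the second redundant by restricting to a subspace.

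\subsection{Constructing the Transform}

Let $B\in\R^{p\times m}$ have rows $b_1^\top,\dots,b_p^\top$ and satisfy $B^\top B=\sum_kb_kb_k^\top=I_m$. For $\theta>0$ and $n_3=m+p$, define
\[
M_\theta=\exp(\theta N_B),\qquad N_B=\begin{bmatrix}0&B^\top\\B&0\end{bmatrix},\qquad
\cL_B=\spann\{e_ie_i^\top,\ b_kb_k^\top\mid i\in[m],\,k\in[p]\}\subseteq\bbS^m .
\]
As $\theta\to0$, the matrix $M_\theta Q$ tends to any given orthogonal matrix $Q$, and its cone is isomorphic to that of $M_\theta$. So all transforms in this section can be taken arbitrarily close to any orthogonal matrix of the same order.

\begin{proposition}\label{prop:embed}
For every $\theta>0$ and every $n$, the cone $(\cL_B\otimes\bbS^n)_+$ is a section of $\PSD^n_{M_\theta}$.
\end{proposition}

\begin{proof}
Let $\Sigma=\diag(I_m,-I_p)$ and $\tau=\tanh\theta$. Since $\Sigma$ anticommutes with $N_B$, the matrix $G=\exp(2\theta N_B)$ satisfies $G\Sigma G=\Sigma$. For the same reason, $E_+$ and $E_-$ are the images under $\exp(-\theta N_B)$ of the eigenspaces of $\Sigma$, and they are $\Sigma$-orthogonal complements of each other. Using $B^\top B=I$, we find that they are the ranges of
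\[
\begin{bmatrix}I_m\\-\tau B\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-\tau B^\top\\I_p\end{bmatrix}.
\]
Write $d=(x,y)\in\R^m\times\R^p$. By \eqref{eq:split}, a fixed congruence takes $\frac12P(d)$ to the direct sum of
\begin{equation}\label{eq:twoLMI}
L_+(d)=\diag(x)-\tau^2\sum_{k=1}^py_kb_kb_k^\top\qquad\text{and}\qquad L_-(d)=\diag(y)-\tau^2B\diag(x)B^\top .
\end{equation}
For general $n$, view $\widehat\cA$ as an element of $\R^{n_3}\otimes\bbS^n$. Then $\cA\in\PSD^n_{M_\theta}$ exactly when both matrices $(L_\pm\otimes\mathrm{id})(\widehat\cA)$ are PSD.

The map $L_+$ has image $\cL_B$; let $\psi$ be a linear right inverse. At the point $d^0=(\tau^2\one,\one)$,
\[
L_+(d^0)=0,\qquad L_-(d^0)=I-\tau^4BB^\top\succeq(1-\tau^4)I .
\]
For $\gamma>0$, define $\Phi(W)=\psi(W)+\gamma\tr(W)\,d^0$ on $\cL_B$. Then $L_+\circ\Phi$ is the identity. It remains to choose $\gamma$ so that $(L_-\Phi\otimes\mathrm{id})(W)\succeq0$ for all $W\in(\cL_B\otimes\bbS^n)_+$.

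Choose symmetric matrices $F_{ij}$ with $L_-(\psi(X))=\sum_{i\le j}X_{ij}F_{ij}$ for $X\in\cL_B$. Let $W$ have blocks $W_{ij}$, and put $T=\sum_iW_{ii}$. The blocks are symmetric, so $W\succeq0$ gives $W_{ii}+W_{jj}\pm2W_{ij}\succeq0$. Hence $-T\preceq W_{ij}\preceq T$ for all $i,j$, and
\[
(L_-\Phi\otimes\mathrm{id})(W)=\sum_{i\le j}F_{ij}\otimes W_{ij}+\gamma L_-(d^0)\otimes T
\succeq\Big(\gamma(1-\tau^4)-\sum_{i\le j}\|F_{ij}\|\Big)\,I\otimes T .
\]
The right side is PSD for large $\gamma$.
\end{proof}

\subsection{Every SDP Is an $M$-SDP in One Tube}

We now prove our main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item For $n_3=\binom{m+1}{2}+1$, there are matrices $M$ arbitrarily close to $I_{n_3}$ such that $\bbS^m_+$ is linearly isomorphic to the intersection of $\PSD_M^1$ with a hyperplane.
\item For $n_3\le\binom{m+1}{2}$, there is no $M\in\GL_{n_3}(\R)$ such that $\bbS^m_+$ is an affine image of an affine slice of $\PSD_M^1$.
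\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let the $b_k$ be $\one/\sqrt m$ and the vectors $(e_i-e_j)/\sqrt m$ for $i<j$. We have
\[
\one\one^\top+\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=mI ,
\]
so $B^\top B=I$. Also $\cL_B=\bbS^m$ and $m+p=\binom{m+1}{2}+1$. Apply Proposition \ref{prop:embed} with $n=1$. The image of $\Phi$ has dimension $n_3-1$.

(2) Suppose such an $M$ exists. Counting dimensions shows that $n_3=\binom{m+1}{2}$ and that an affine bijection $\pi$ takes $\cK$ onto $\bbS^m_+$. Then $f(d)=\det\pi(d)$ has degree $m$ and vanishes on $\partial\cK$.

Fix a component of $\Gamma(M)$, with cone $\cK'$, and expand $f$ in the variables outside this component. The other factors of $\cK$ have nonempty interior, so every coefficient vanishes on $\partial\cK'$. Hence the Pick determinant of the component divides $f$. This is Lemma \ref{lem:geometry}(2) for a component with at least two vertices, and it is immediate for a single vertex. These determinants involve disjoint sets of variables, and their degrees add up to $n_3$. Therefore $m\ge\binom{m+1}{2}$, which is false.
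\end{proof}

By part (1), an SDP of order $m$ with $L$ equations is an $M$-SDP in one tube with $L+1$ equations, and the two feasible regions are linearly isomorphic. The transform depends only on $m$ and $\theta$, and not on the data of the program.

\begin{example}[A circular cone]
For $m=2$, the transformed tube is $(x_1,x_2,y_1,y_2)$. The matrices in \eqref{eq:twoLMI} are PSD when
\begin{align*}
x_1+x_2-\tau^2(y_1+y_2)&\ge\sqrt{(x_1-x_2)^2+\tau^4(y_1-y_2)^2},\\
y_1+y_2-\tau^2(x_1+x_2)&\ge\sqrt{(y_1-y_2)^2+\tau^4(x_1-x_2)^2}.
\end{align*}
At $\tau=0$ these inequalities define the nonnegative orthant. For $0<\tau<1$, restrict to the hyperplane $(1+\tau^4)(x_1+x_2)=2\tau^2(y_1+y_2)$. There the first left side is $\tau^2$ times the second, while the first right side is always at least $\tau^2$ times the second. So the second inequality is redundant, and the section is a circular cone.
\end{example}

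\subsection{Larger Frontal Slices}

For orthogonal $M$ we have $\sxdeg(\PSD_M^n)=n$, so no $\bbS^N_+$ with $N>n$ is a section. A nonorthogonal transform can attain the dimension bound up to a constant factor.

\begin{theorem}\label{thm:capacity}
There is an absolute constant $c>0$ with the following property. For all $n$ and $n_3$, there are matrices $M$ arbitrarily close to $I_{n_3}$ and an integer $N\ge cn\sqrt{n_3}$ such that $\bbS^N_+$ is a section of $\PSD_M^n$. No $M$ admits $N>n\sqrt{2n_3}$.
\end{theorem}

\begin{proof}
The upper bound follows from $\binom{N+1}{2}\le n_3\binom{n+1}{2}$. For $n_3\le3$, take $M=I$ and $N=n$. Otherwise, let $m$ be the largest integer with $\binom{m+1}{2}+1\le n_3$, so that $m\ge\sqrt{n_3/3}$. Take the transform from Theorem \ref{thm:main}, padded with an identity block. By Proposition \ref{prop:embed}, it suffices to find a section $\bbS^N_+$ of $(\bbS^m\otimes\bbS^n)_+$ with $N$ at least a constant times $mn$. If $\min(m,n)\le3$, take $N=\max(m,n)$ by tensoring with an identity matrix.

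In the remaining case, put $a=\lfloor m/2\rfloor\ge2$ and $b=\lfloor n/2\rfloor\ge2$. For a symmetric matrix $W$ on $\R^a\otimes\R^b$, let $W^\pt$ be its transpose in the second factor. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, set
\[
\widetilde W=\tfrac12(W+W^\pt)\otimes I_2\otimes I_2+\tfrac12(W-W^\pt)\otimes J\otimes J .
\]
Here $W+W^\pt$ is symmetric in each of its factors, and $W-W^\pt$ is skew-symmetric in each. After the factors are reordered, $\widetilde W$ therefore lies in $\bbS^{2a}\otimes\bbS^{2b}$, which embeds in $\bbS^m\otimes\bbS^n$ by padding with zeros. Since $J\otimes J$ has eigenvalues $\pm1$, we have $\widetilde W\succeq0$ if and only if $W\succeq0$ and $W^\pt\succeq0$.

We next use a standard example from quantum information. Let $s=\min(a,b)$, and let $F$ exchange the factors of $\R^s\otimes\R^s$. Then $I+F$ is PSD with kernel of dimension $\binom s2$, while $(I+F)^\pt=I+uu^\top\succ0$ for $u=\sum_ie_i\otimes e_i$. Split the larger of $\R^a$ and $\R^b$ into coordinate blocks of size $s$ and a remainder. Placing $I+F$ on each block and the identity on the remainder gives a matrix $W_0\succeq0$ with $W_0^\pt\succ0$. Its kernel has dimension
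\[
N=\Big\lfloor\frac{\max(a,b)}{s}\Big\rfloor\binom s2\ge\frac{ab}{8}.
\]
Let the columns of $V$ be an orthonormal basis of this kernel. For $X\in\bbS^N$, put $W=VXV^\top+\gamma\tr(X)W_0$. Then $W\succeq0$ if and only if $X\succeq0$. For a sufficiently large fixed $\gamma$, the condition $X\succeq0$ also gives $W^\pt\succeq0$. Thus $X\mapsto\widetilde W$ is the required map.
\end{proof}

In the other direction, modeling a nonorthogonal transform with an orthogonal one can cost almost as much as ignoring the tensor structure. The Pick matrix gives $\sxdeg(\PSD_M^n)\le nn_3$, and this is sharp up to a factor of two.

\begin{theorem}\label{thm:half}
For every even $n_3$, there are matrices $M$ arbitrarily close to $I_{n_3}$ such that $\sxdeg(\PSD_M^n)=nn_3/2$ for all $n$.
\end{theorem}

\begin{proof}
Let $n_3=2m$ and $t_j=j\pi/(2m)$ for $j\in[2m]$. Let $\beta(t)\in\R^m$ be the vector of homogeneous polynomials of degree $m-1$ in $(\cos t,\sin t)$ determined by $\beta(t_{2i})=e_i$. Put $b_k=\beta(t_{2k-1})$ for $k\in[m]$. The entries of $\beta\beta^\top$ are trigonometric polynomials of degree less than $m$ in $2t$. Their sums over the even nodes and over the odd nodes therefore agree, so $\sum_kb_kb_k^\top=I$. Take $M=M_\theta$. The two inequalities from \eqref{eq:twoLMI} have order $mn$, which gives the upper bound.

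These trigonometric polynomials are determined by their values at the $2m$ nodes, so $\beta(t)\beta(t)^\top\in\cL_B$ for every $t$. Substituting $s=\tan t$, we obtain an invertible matrix $S$ such that $v(s)=S(1,s,\dots,s^{m-1})^\top$ satisfies $v(s)v(s)^\top\in\cL_B$ for all $s\in\R$. Put
\[
w(s)=v(s)\otimes(1,s^m,\dots,s^{m(n-1)})^\top .
\]
Then $w(s)w(s)^\top\in(\cL_B\otimes\bbS^n)_+$, and any $mn$ of the vectors $w(s)$ are independent by the Vandermonde determinant. Given $mn-1$ of them, choose $z\ne0$ orthogonal to these and use the functional $W\mapsto z^\top Wz$. Theorem \ref{thm:averkov} and Proposition \ref{prop:embed} give the lower bound $mn$.
\end{proof}

\section{Universality of Kronecker and Random Transforms}\label{sec:typical}

The transforms of Section \ref{sec:exact} were designed for their purpose. In this section, we show that two ordinary families of transforms are universal in the sense of covers.

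\subsection{Kronecker Products}

Tensor-tensor products extend to higher order by applying one transform $M_i$ along each tube mode \cite{MSL13,KVX22}. This amounts to taking $M=M_1\otimes\cdots\otimes M_r$. If each factor has orthogonal rows, then so does $M$, and $\PSD_M^1$ is polyhedral. We show that sufficiently many factors of any other kind give universality. This holds even for $2\times2$ factors, whose own cones of tubes are polyhedral.

We first reduce each factor to a $2\times2$ matrix. Put
\[
Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Given $2\times2$ matrices $t_1,\dots,t_\ell$ and $S\subseteq[\ell]$, let $t_S$ be the Kronecker product with $t_i$ in position $i\in S$ and $I_2$ in the other positions. Given tubes $\bz_1,\dots,\bz_\ell$, let $\bz_S$ be the $\starM$-product of the $\bz_i$ with $i\in S$.

\begin{lemma}\label{lem:qubits}
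Let $M=M_1\otimes\cdots\otimes M_r$ be invertible, and suppose that each of $M_1,\dots,M_\ell$ has two nonorthogonal rows. There are tubes $\bz_1,\dots,\bz_\ell$, matrices $t_i=c_iZ+s_iJ$ with $c_i,s_i>0$ depending only on $M_i$, and a matrix $V_0$ with the following property. For all real coefficients $a_S$, the tube $\ba=\sum_Sa_S\bz_S$ and the matrix $t=\sum_Sa_St_S$ satisfy
\[
V_0^\top T_\ba V_0=t,\qquad\text{and}\qquad\ba\in\PSD_M^1\iff\sym t\succeq0 .
\]
\end{lemma}

\begin{proof}
Let $k$ be a vertex of $\Gamma(M_i)$ with a neighbor. The vectors $u=M_i^{-1}e_k$ and $v=M_i^\top e_k$ are not parallel, and $v^\top u=1$. The involution
\[
T_i=2uv^\top-I=M_i^{-1}(2e_ke_k^\top-I)M_i
\]
preserves the plane spanned by $u$ and $v$, and it equals $-I$ on the orthogonal complement. On the plane it is traceless and not symmetric. In a suitable orthonormal basis of the plane it is therefore $t_i=c_iZ+s_iJ$, where $c_i,s_i>0$ and $c_i^2-s_i^2=1$.

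Let $\bz_i$ be the tube whose multiplication matrix is the Kronecker product with $T_i$ in position $i$ and identities elsewhere. Let $V_0$ be the Kronecker product of the chosen bases of the planes, followed by any unit vectors in the positions $i>\ell$. The first claim follows.

For the second claim, use \eqref{eq:tube} and replace the $T_i$ by the $t_i$ one at a time. For any square matrices $A_0$ and $A_1$, the matrix $I\otimes A_0+T_i\otimes A_1$ is orthogonally similar to a direct sum of $I_2\otimes A_0+t_i\otimes A_1$ and copies of $A_0-A_1$. If $w$ is a unit vector with $t_iw=-w$, then
\[
A_0-A_1=(w\otimes I)^\top(I_2\otimes A_0+t_i\otimes A_1)(w\otimes I).
\]
So the extra summands have PSD symmetric part whenever the first summand does.
\end{proof}

In $t_i$, the matrices $Z$ and $J$ occur in a fixed ratio. The next lemma uses two factors to separate them. Put $\cU=\spann\{I_2,Z,J\}$.

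\begin{lemma}\label{lem:gadget}
Let $t_i=c_iZ+s_iJ$ with $c_i,s_i>0$ for $i=1,2$, and let $\mathcal T=\spann\{I_2,t_1\}\otimes\spann\{I_2,t_2\}$. There are a PSD matrix $H\in\sym\mathcal T$ and a matrix $V\in\R^{4\times2}$, whose columns are a basis of $\ker H$, such that $V^\top\mathcal TV=\cU$.
\end{lemma}

\begin{proof}
This is a computation with $4\times4$ matrices, given in Appendix \ref{app:gadget}.
\end{proof}

\begin{theorem}\label{thm:kron}
Let $q\ge1$, and let $M=M_1\otimes\cdots\otimes M_r$ be invertible. If at least $4q+2$ of the factors have two nonorthogonal rows, then $\PSD_M^1$ covers $\bbS^{m}_+$ for $m=2^q$.
\end{theorem}

\begin{proof}
Put $j=2q+1$. After reordering the factors, apply Lemma \ref{lem:qubits} with $\ell=2j$, and let
\[
\cL_1=\sym\spann\{t_S\mid S\subseteq[2j]\}.
\]
Group the $2j$ positions into consecutive pairs, and apply Lemma \ref{lem:gadget} to obtain $H^{(i)}$ and $V^{(i)}$ for $i\in[j]$. The sum of the $H^{(i)}$, each acting on its own pair, is a PSD element of $\cL_1$. The columns of $V_1=V^{(1)}\otimes\cdots\otimes V^{(j)}$ are a basis of its kernel, and
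\[
\cL_2:=V_1^\top\cL_1V_1=\sym\big(\cU^{\otimes j}\big).
\]

Index the rows and columns of matrices in $\cL_2$ by $\mathbb F_2^j$. We use a classical Sidon set \cite{Lin69}. Identify $\mathbb F_{2^q}$ with $\mathbb F_2^q$, and let $\cS\subset\mathbb F_2^j$ consist of the $m$ words $(a,a^3)$, $a\in\mathbb F_{2^q}$, each followed by a parity bit that makes its weight even. For distinct $x,y\in\cS$, the sum $x+y$ determines $\{x,y\}$. Indeed, $a+b\ne0$ and $a^3+b^3=(a+b)\big((a+b)^2+ab\big)$ together determine $ab$.

Let $V_2$ have columns $e_x$ for $x\in\cS$. The space $\cL_2$ contains all diagonal matrices, so it contains a PSD matrix whose kernel is the range of $V_2$. For distinct $x,y\in\cS$, let $U$ be the Kronecker product with $J$ in the positions where $x$ and $y$ differ and $I_2$ elsewhere. It has an even number of factors $J$, so it is symmetric and lies in $\cL_2$. It sends $e_z$ to $\pm e_{z+x+y}$. By the Sidon property,
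\[
V_2^\top UV_2=\pm(e_xe_y^\top+e_ye_x^\top).
\]
Hence $V_2^\top\cL_2V_2=\bbS^m$.

Finally, put $V=V_0V_1V_2$ and $\pi(\ba)=V^\top(\sym T_\ba)V$. By \eqref{eq:tube}, $\pi$ maps $\PSD_M^1$ into $\bbS^m_+$. If $X\succ0$, two applications of Lemma \ref{lem:finsler} give a positive definite $A\in\cL_1$ with $(V_1V_2)^\top A(V_1V_2)=X$. Lemma \ref{lem:qubits} then gives $\ba\in\PSD_M^1$ with $\pi(\ba)=X$.
\end{proof}

For powers of a fixed matrix, the tube length in Theorem \ref{thm:kron} is polynomial in $m$. For a $2\times2$ matrix it is $4m^4$. Counting dimensions shows that the number of factors must grow at least logarithmically in $m$.

\subsection{Random Perturbations}

A cover of $\bbS^m_+$ requires $m\le\sqrt{2n_3}$. Most directions of departure from an orthogonal matrix attain this bound up to a constant factor.

\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ with the following property. Let $Q$ be an orthogonal $n_3\times n_3$ matrix, let $E$ have independent standard Gaussian entries, and let $2\le m\le c\sqrt{n_3}$. With probability at least $1-e^{-cn_3}$, there is $\varepsilon_0=\varepsilon_0(Q,E)>0$ such that $\PSD^1_{Q+\varepsilon E}$ covers $\bbS^m_+$ whenever $0<|\varepsilon|<\varepsilon_0$.
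\end{theorem}

\begin{proof}
Put $p=n_3-m$. We have $G=I+\varepsilon(EQ^\top+QE^\top)+\varepsilon^2EE^\top$. Let $B$ be the lower left $p\times m$ block of $EQ^\top+QE^\top$. Its rows $b_k^\top$ are independent Gaussian vectors with covariance $2I$.

We first show that, with the stated probability, the off-diagonal parts of the $b_kb_k^\top$ generate the space of symmetric matrices with zero diagonal as a convex cone. For a nonzero $A$ in this space, $\xi=b_1^\top Ab_1$ has mean zero, and diagonalizing $A$ gives $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\mathbb P(\xi>0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{60}.
\]
We use the $\epsilon$-net theorem \cite{BEHW89} in the following form. For a class of VC dimension $v$ and $p\ge\max(v,8/\eta)$ independent samples, the probability that the samples miss some member of measure at least $\eta$ is at most $2(2ep/v)^v2^{-\eta p/2}$. Apply it to open half-spaces through the origin, with $v=\binom m2$ and $\eta=1/60$. If $c$ is small enough, the bound is at most $e^{-cn_3}$. Outside this event every such half-space contains a sample, which proves the claim.

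Now substitute $d=(\varepsilon^2x,y)$ with $x\in\R^m$ and $y\in\R^p$, and divide the first $m$ rows and columns of $P(d)$ by $\varepsilon$. The resulting matrix $P_\varepsilon(x,y)$ is polynomial in $\varepsilon$ and linear in $(x,y)$, and
\[
P_0(x,y)=\begin{bmatrix}2\diag(x)&B^\top\diag(y)\\\diag(y)B&2\diag(y)\end{bmatrix}.
\]
Let $\sigma_\varepsilon(x,y)\in\bbS^m$ be the Schur complement of the lower right block of $P_\varepsilon$. For $y>0$,
\[
\sigma_0(x,y)=2\diag(x)-\tfrac12\sum_ky_kb_kb_k^\top .
\]
By the claim, this linear map is surjective and has a zero with $y>0$. By the implicit function theorem, for small $\varepsilon$ the map $\sigma_\varepsilon$ has a nearby zero at which its derivative is surjective and the lower right block is positive definite.

At this zero, write $P_\varepsilon=[H_{ij}]_{i,j=1,2}$. This matrix is PSD, and the columns of $V=\left[\begin{smallmatrix}I\\-H_{22}^{-1}H_{21}\end{smallmatrix}\right]$ are a basis of its kernel. The derivative of $\sigma_\varepsilon$ there is $(x,y)\mapsto V^\top P_\varepsilon(x,y)V$, so this map is onto $\bbS^m$. For $\varepsilon\neq0$, Lemma \ref{lem:finsler} and Proposition \ref{prop:pick} show that it defines a cover.
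\end{proof}

\begin{remark}
The probability in Theorem \ref{thm:random} cannot be replaced by $1$ when $m\ge3$. Suppose that all off-diagonal entries of $G$ are negative. For $0\ne d\in\cK$ the same is true of $P(d)$, so its least eigenvalue is simple by the Perron--Frobenius theorem. Hence $\cK$ has a unique supporting hyperplane at each nonzero boundary point. The nonzero proper faces of $\cK^*$ are then rays, so $\bbS^m_+$ is not a section of $\cK^*$ for $m\ge3$.
\end{remark}

\section{Applications}\label{sec:applications}

We give two consequences of these results. The first restates them for linear dynamical systems, and the second concerns the cost of recognizing a semidefinite tube.

\subsection{Application 1: Diagonal Lyapunov Functions}

Let $G$ be symmetric positive definite. The function $\sum_kd_kx_k^2$ is nonincreasing along all solutions of $\dot x=-Gx$ exactly when $GD+DG\succeq0$. So \eqref{eq:K} is the cone of diagonal Lyapunov functions of this system. Theorems \ref{thm:matching} and \ref{thm:main}, with $G=MM^\top$, give the following.

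\begin{corollary}
The cone of diagonal Lyapunov functions of $\dot x=-Gx$ is polyhedral if and only if each row of $G$ has at most one nonzero off-diagonal entry. Every pointed cone defined by a homogeneous linear matrix inequality of order $m\ge2$ is a section of such a cone, for a system with $\binom{m+1}{2}+1$ states and $G$ arbitrarily close to the identity.
\end{corollary}

\subsection{Application 2: Testing Semidefiniteness of Low Rank Tubes}

Fix an invertible rational matrix $M_0$. A tube for $M=M_0^{\otimes r}$ has exponentially many entries, and it is natural to store it in CP format, that is, as a sum of Kronecker products of rational vectors. Consider the problem of deciding whether a tube given in this format lies in $\PSD_M^1$.

We use the following case of the classification of Cubitt and Montanaro \cite{CM16}. Let $Y=-\sqrt{-1}\,J$ be the Pauli matrix, and let subscripts indicate the position in which a matrix acts. For each fixed rational $\gamma\ne0$, it is QMA-complete to decide whether the least eigenvalue of
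\[
\sum_{1\le i<j\le r}w_{ij}\,(Z_iZ_j+\gamma Y_iY_j)
\]
is at most $\alpha$ or at least $\beta$. The input consists of polynomially bounded rational weights $w_{ij}$ and thresholds with $\beta-\alpha\ge1/\mathrm{poly}(r)$. Here QMA is the quantum analogue of NP.

\begin{corollary}
If the rows of $M_0$ are pairwise orthogonal, the membership problem above is in coNP. For every other $M_0$, its complement is QMA-hard.
\end{corollary}

\begin{proof}
In the first case, Proposition \ref{prop:pick} shows that nonmembership is certified by the index of a negative entry of $M\ba$. That entry can be computed in polynomial time.

In the second case, apply Lemma \ref{lem:qubits} with $\ell=r$ and all $t_i=cZ+sJ$. Each $\bz_S$ is a Kronecker product of rational vectors. The numbers $c^2$ and $s^2$ are rational, because $c^2-s^2=1$ and $\|T_i\|_F^2$ differs from $2(c^2+s^2)$ by an integer. We have $\sym t_{\{i,j\}}=c^2Z_iZ_j-s^2Y_iY_j$. Hence, for $\gamma=-s^2/c^2$, the tube
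\[
\sum_{i<j}w_{ij}\bz_{\{i,j\}}-c^2\beta\,\bz_\emptyset
\]
lies in $\PSD_M^1$ if and only if the least eigenvalue above is at least $\beta$.
\end{proof}

\section{Conclusions and Future Work}

We described the cone of $\starM$-semidefinite tensors for every real invertible $M$. It reduces to the orthogonal theory with the same slice size exactly when the nonorthogonal pairs of rows form a matching. Outside this case, an arbitrarily small change of $M$ can turn linear programming into general semidefinite programming, at the cost of one extra coordinate. Under Kronecker powers, every transform either keeps the facewise test or expresses all strictly feasible SDPs.

Several questions remain open. Theorems \ref{thm:kron} and \ref{thm:random} give covers, and we do not know when these can be improved to sections. For even $n_3$, the largest value of $\sxdeg(\PSD_M^n)$ lies between $nn_3/2$ and $nn_3$, and we have not determined it. Finally, we do not know whether $\bbS^m_+$ always occurs as a section through the identity tube. A positive answer would show that the convex hull of any joint numerical range of symmetric matrices is also attained by the symmetric parts of commuting matrices.

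\appendix

\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

\begin{proof}
Index the standard basis of $\R^2$ by $0$ and $1$, so that $Je_0=-e_1$ and $Je_1=e_0$, and write $e_{ij}=e_i\otimes e_j$. Split $\R^4$ into the even plane with basis $(e_{00},e_{11})$ and the odd plane with basis $(e_{01},e_{10})$. The symmetric part of any element of $\mathcal T$ is a combination of $I$, $Z\otimes I$, $I\otimes Z$, $Z\otimes Z$, and $J\otimes J$, so it preserves both planes. The skew-symmetric part is a combination of products with exactly one factor $J$, so it exchanges the planes.

Put $c=c_1c_2$, $s=s_1s_2$, and $\beta=2\sqrt{c(c+s)}$. Define
\[
T=(c+s)I+\frac{\beta}{2c_1}\,t_1\otimes I+\frac{\beta}{2c_2}\,I\otimes t_2+t_1\otimes t_2\in\mathcal T .
\]
Its symmetric part is $H=(c+s)I+\frac\beta2(Z\otimes I+I\otimes Z)+c\,Z\otimes Z+s\,J\otimes J$. On the even and odd planes, $H$ has the matrices
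\[
\begin{bmatrix}2c+s+\beta&s\\s&2c+s-\beta\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}s&-s\\-s&s\end{bmatrix}.
\]
Both have positive trace and determinant zero. So $H\succeq0$, and its kernel has an orthonormal basis
\[
v_+=a\,e_{00}+b\,e_{11},\qquad v_-=(e_{01}+e_{10})/\sqrt2 .
\]
The entries of the first matrix are positive and its diagonal entries differ. Hence $ab<0$ and $a^2\ne b^2$.

Let $V=[\,v_+\ \ v_-\,]$. By the first paragraph, each element of $V^\top\mathcal TV$ is a diagonal matrix plus a skew-symmetric matrix, so $V^\top\mathcal TV\subseteq\cU$. This space contains $V^\top V=I_2$. It also contains $V^\top(t_1\otimes I)V$, whose symmetric part $\diag\big(c_1(a^2-b^2),0\big)$ is not scalar. Finally, it contains $V^\top TV=\omega J$, where $\omega=v_+^\top Tv_-$. It suffices to show that $\omega\ne0$.

We compute
\[
(J\otimes I)v_-=(I\otimes J)v_-=\frac{e_{00}-e_{11}}{\sqrt2},\qquad
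(Z\otimes J)v_-=(J\otimes Z)v_-=\frac{e_{00}+e_{11}}{\sqrt2}.
\]
Therefore
\[
\sqrt2\,\omega=(c_1s_2+s_1c_2)\Big(\frac{\beta}{2c}(a-b)+(a+b)\Big).
\]
This is nonzero, because $\beta>2c$ and $|a-b|>|a+b|$.
\end{proof}

\end{document}
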